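\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{{\mathbb R}}
\newcommand\RE{{\sc Random Edge}}
\newcommand\Explore{\textsc{Explore}}
\newcommand\Pick{\textsc{Pick}}
\newcommand\ph{\varphi}

\title{Deterministic Combinatorial Pivot Rules\\
on Linear Programs of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a simplex pivot rule combinatorial if it sees only the indices of the
tight constraints and the signs of the reduced costs at the vertices it has
visited. Its memory and computing time are unlimited. For fixed $d\ge4$ and
$\varepsilon>0$, we show that the worst-case number $f_d(n)$ of steps of the
best deterministic combinatorial rule, on nondegenerate $d$-dimensional
linear programs with at most $n$ constraints, satisfies
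\[
  c\cdot n^{2-1/\lfloor d/2\rfloor}\ \le\ f_d(n)\ \le\
  C\cdot n^{2-1/\lfloor d/2\rfloor+\varepsilon}
\]
for large $n$, with constants $c,C>0$. A randomized combinatorial rule needs
only $O(n^{1+\varepsilon})$ expected steps.
\end{abstract}

\section{Introduction}

On a $3$-dimensional linear program with $n$ constraints, every monotone
simplex path has length $O(n)$, so the worst cases of pivot rules differ
only by constant factors. Kaibel, Mechtel, Sharir and Ziegler estimated this
factor for the \RE\ rule~\cite{KMSZ1} and determined it for many other
rules~\cite{KMSZ2}. The randomized rule \RE\ did better than all the
deterministic rules they examined. From dimension four on there can be
superlinearly many vertices, and two questions arise. Can a pivot rule still
be linear? And does randomization give an advantage over \emph{every}
deterministic rule that has the same information?

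Most lower bounds for linear programs concern one rule at a time. In fixed
dimension $d$, several classical rules take $\Theta(n^{\lfloor d/2\rfloor})$
steps (Amenta \& Ziegler~\cite{AZ}). In growing dimension, there are
superpolynomial bounds for \RE\ (Friedmann, Hansen \& Zwick~\cite{FHZ}), for
the history-based rules of Cunningham and Zadeh (Avis \&
Friedmann~\cite{AF}; Disser, Friedmann \& Hopp~\cite{DFH}), and for classes
of rules with restricted memory (Disser, Loho, Maat \& Mosis~\cite{DLMM}).
Bounds against all deterministic algorithms are known for abstract
orientations of cubes (Schurr \& Szab\'o~\cite{SS}; see \cite{USO1,USO2} for
recent progress), but such orientations need not come from linear programs.
We know of no earlier superlinear bound in fixed dimension that holds for
actual linear programs and allows the rule arbitrary use of its history.

We consider programs $\min\{\ph(x):x\in P\}$, where $P$ is a simple
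$d$-polytope and the linear function $\ph$, the \emph{height}, takes distinct
values on the vertices. The facets carry distinct labels from
$\{1,\dots,n\}$, so there are at most $n$ of them. The lowest vertex of a
face is its \emph{sink}. Each of the $d$ edges at a vertex leaves exactly one
of the $d$ facets through that vertex.

A \emph{combinatorial rule} knows $d$ and $n$. At every vertex it visits, it
is told the labels of the $d$ facets and which of them can be left along a
descending edge. It then follows a descending edge of its choice, and the
choice may depend in any way on everything it has been told so far. The
rules of Bland, Cunningham and Zadeh (with combinatorial tie-breaking) are of
this kind, and so are \RE\ and {\sc Random Facet}. Rules that use numerical
data, or inspect vertices they have not visited, are not.

Let $f_d(n)$ be the least number of steps that a deterministic combinatorial
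rule can guarantee, over all such programs and all starting vertices. Let
$\tilde f_d(n)$ be the corresponding expected number for randomized
combinatorial rules. Throughout, $d\ge4$ is fixed and
$m=\lfloor d/2\rfloor$. In Section~\ref{sec:low} (Theorem~\ref{thm:low}) we
prove
\[
  f_d(n)=\Omega\big(n^{2-1/m}\big).
\]
In Section~\ref{sec:up} (Theorem~\ref{thm:up}) we show that, for every
$\varepsilon>0$,
\[
  f_d(n)=O\big(n^{2-1/m+\varepsilon}\big)
  \qquad\text{and}\qquad
  \tilde f_d(n)=O\big(n^{1+\varepsilon}\big).
\]
These bounds count pivot steps only; our deterministic rule is not
computationally efficient. Together they determine the exponent of $f_d(n)$:
it is $\frac32$ in dimensions $4$ and $5$, it is $\frac53$ in dimensions $6$
and $7$, and so on. In particular, three is the last dimension in which a
deterministic combinatorial rule can be linear. In every higher dimension,
randomization saves a power of $n$ among combinatorial rules.

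\section{Lower Bounds}\label{sec:low}

Fix a deterministic combinatorial rule. We build a program while the rule is
running, an approach used for abstract orientations in~\cite{SS}. The main
tool is Lemma~\ref{lem:steer}: with a bounded number of new constraints we
can lead the rule along a prescribed route and leave the lower part of the
polytope combinatorially intact. We then lead it into $\Theta(n)$ regions of
a product of polygons, each of which takes $\Theta(n^{1-1/m})$ steps to
leave.

\subsection{Offers}

A \emph{constraint} is an affine function $F$ on $\R^d$, standing for the
inequality $F\ge0$. Closeness of constraints refers to their coefficients. A
\emph{position} consists of a list of constraints, labelled $1,2,\dots$ in
order of creation and defining a polytope $Q$, and of the set $X$ of vertices
that the rule has visited on $Q$ so far. We require that at each vertex of
$X$ exactly $d$ constraints vanish and no edge is horizontal. At the last
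vertex the rule has already chosen its next edge, the \emph{current edge},
but it has not seen where this edge ends.

What the rule has seen does not change if we add a constraint that is
positive on $X$, or if we perturb all constraints sufficiently little. A
generic perturbation, followed by the deletion of redundant constraints,
gives a program as in the introduction. Hence it suffices to reach a position
with at most $n$ constraints in which $X$ is large.

Put $D=d-1\ge3$. We keep the constraints $F_1,\dots,F_D$ that vanish on the
current edge in \emph{slots} $1,\dots,D$. Let $h$ be the height of an
interior point of the current edge, and suppose that
\begin{equation}\label{eq:offer}
  G=\sum_{j=1}^D c_jF_j+\lambda(\ph-h)
  \qquad(\lambda>0,\ \text{all } c_j\ne0)
\end{equation}
is positive on $X$. If we add $G$, the rule arrives at a vertex of height $h$
at which exactly $F_1,\dots,F_D,G$ vanish. Solving (\ref{eq:offer}) for
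$\ph-h$ shows that the edge leaving $G$ ascends, and that the edge leaving
$F_j$ descends if and only if $c_j>0$. We say that we \emph{offer} the set
$I=\{j:c_j>0\}$, which will always be nonempty. The rule \emph{drops} some
$F_i$ with $i\in I$, and $G$ takes over slot~$i$.

The rule learns only $I$ and the label of $G$. Thus \emph{its answers to a
sequence of offers are known to us before we choose any of the coefficients.}

An \emph{elimination} is the following sequence of $D-1$ offers: each time,
offer all slots in which nothing has been dropped since the elimination
began. One of the original $F_1,\dots,F_D$ survives. We call the constraint
that would survive an elimination started now the \emph{favourite} of the
position.

\subsection{Choosing the Favourite}

The rule decides which slot holds its favourite. We show that we can decide
which function is in that slot. The first lemma is the place where $d\ge4$
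is needed. A \emph{transfer} on a vector $v\in\R^D$ picks $i\ne j$ and
$\kappa\ge1$, and replaces $(v_i,v_j)$ by
$\big(v_i/\kappa,\ v_j+(1-1/\kappa)v_i\big)$.

\begin{lemma}\label{lem:transfer}
Let $D\ge3$, let $v\in\R^D$ be nonzero with coordinate sum $0$, and let
$1\le t\le D$. At most $2D-2$ transfers lead to a vector with $v_t>0$ and
$v_j<0$ for all $j\ne t$.
\end{lemma}

\begin{proof}
First allow $\kappa=\infty$. With at most $D-2$ transfers, collect the
positive entries in one coordinate and the negative entries in another. If
the negative entry is in coordinate $t$, move it to an empty coordinate,
which exists as $D\ge3$. Move the positive entry to coordinate $t$. With
$D-2$ further transfers, spread the negative entry over all coordinates other
than $t$. The resulting inequalities are strict, so they persist when
$\infty$ is replaced by a large number.
\end{proof}

For the rest of this subsection, $q$ is an interior point of the current
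edge, $h=\ph(q)$, and $q'$ is an interior point of $Q$ with $\ph(q')<h$. Let
$V$ be the space of affine functions vanishing on the current edge; it has
the basis $F_1,\dots,F_D$. For $F\in V$ put
\[
  F'=F+\lambda(F)\,(\ph-h),\qquad \lambda(F)=\frac{F(q')}{h-\ph(q')}\ .
\]
The map $F\mapsto F'$ is a linear isomorphism from $V$ to the space of affine
functions vanishing on the line $qq'$. We have $\lambda(F_j)>0$, so each
$F_j'$ is positive on $X$. Both of the next two lemmas achieve the following.
\begin{itemize}
\item[$(*)$] All new vertices are higher than the midpoint of $q$ and $q'$.
The new current edge has an interior point of height $\ph(q')$, as close to
$q'$ as we wish.
\end{itemize}
A \emph{reduction in slot $i$} replaces the $i$-th member of a $D$-tuple of
functions by a positive multiple of itself minus a nonnegative combination of
the other members. It may leave the tuple unchanged.

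\begin{lemma}\label{lem:forced}
Suppose that successive reductions in slots $i_1,\dots,i_S$, starting from
$(F_1',\dots,F_D')$, produce functions $H_1,\dots,H_S$ that are all positive
on $X$. Then the offers $\{1\},\dots,\{D\},\{i_1\},\dots,\{i_S\}$ can be made
so that $(*)$ holds, with constraints arbitrarily close to
$F_1',\dots,F_D',H_1,\dots,H_S$, respectively.
\end{lemma}

\begin{proof}
We specify the data in (\ref{eq:offer}) for all the offers. They determine
the new constraints and the intended new vertices. We must check that every
constraint is positive at every vertex where it is not meant to vanish, and
at the final point of height $\ph(q')$.

A constraint dropped in a one-element offer at height $\bar h$ is, by
(\ref{eq:offer}), a positive combination of the new slot constraints and of
$\bar h-\ph$. By backward induction it is positive at all later points of the
path. So two things remain to be checked: each new constraint must be
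positive at all earlier vertices, and the constraints of $Q$ other than
$F_1,\dots,F_D$ must be positive at the new vertices and at the final point.

\emph{The last $S$ offers.} Pretend first that the rule is at $q$, with
exactly $F_1',\dots,F_D'$ in the slots. Fix heights $h>h_1>\dots>h_S$ above
the midpoint of $q$ and $q'$, and let $\theta>0$ be small. For the $u$-th
offer use the height $h_u$, the value $\lambda=\theta^{S+1-u}$, and the
coefficients of the $u$-th reduction, with zeros replaced by $-\theta^{S+1}$.
By induction on $u$, the new constraint is
\[
  G_u=H_u+\theta^{S+1-u}(\ph-h_u)+O\big(\theta^{S+2-u}\big),
\]
and the new vertex $x_u$ lies within $O(\theta^{S+2-u})$ of the line $qq'$.
Since $H_u$ vanishes on this line, the middle term makes $G_u$ positive at
$q,x_1,\dots,x_{u-1}$. It is positive on $X$ because $H_u$ is. The $x_u$ and
the final point converge to points of the half-open segment $(q,q']$, so they
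lie in the interior of $Q$. Now fix $\theta$ and all these data.

\emph{The first $D$ offers.} Let $\tau>0$ be small. For the offer $\{i\}$ use
the height $h-i\tau$, the value $\lambda=\lambda(F_i)$, and $c_i=1$,
$c_j=-\tau^2$ for $j\ne i$. At all earlier vertices the new constraint is at
least $\lambda(F_i)\tau-O(\tau^2)>0$. As $\tau\to0$, the $D$ new vertices
tend to $q$, where the constraints of $Q$ other than $F_1,\dots,F_D$ are
positive. Moreover, the slot constraints after these offers tend to
$F_1',\dots,F_D'$. So for small $\tau$ the strict inequalities of the
previous paragraph persist, and $G_u(q)>0$ shows that $G_u$ is positive at
the $D$ new vertices as well.
\end{proof}

\begin{lemma}\label{lem:round}
Let $F$ be the favourite, and let $T$ be an affine function that vanishes at
$q$ and $q'$ and is positive on $X$. With at most $2d^2$ offers we can
achieve $(*)$ in such a way that the new favourite is arbitrarily close to
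$T$, and every new constraint is arbitrarily close to one of $F$, $F'$, $T$.
\end{lemma}

\begin{proof}
The offers will be an elimination, followed by $2D+1$ \emph{sweeps}
$\{1\},\dots,\{D\}$. This prescription fixes everything that the rule will
see. It therefore fixes the slot $t$ of the favourite at the end, and we may
choose the geometry with $t$ in hand.

Write $F=F_w$, and write $T=T_0'$ with $T_0\in V$. After a small change of
$T$ we may assume that $T_0$ is not a multiple of $F$. Choose a hyperplane
$W$ of $V$ that contains $T_0$ but not $F$, and decompose
$F_j=\alpha_jF+E_j$ with $E_j\in W$. Then $E_w=0$, and the other $E_j$ form a
basis of $W$. Hence
\[
  T_0=\sum_j v_jE_j\quad\text{for some } v\neq0 \text{ with }\sum_jv_j=0 .
\]
For $\eta>0$ put $R_j=F+\eta E_j$, so that $\eta T_0=\sum_jv_jR_j$.

The reduction that replaces $R_i$ by $\kappa R_i-(\kappa-1)R_j$ replaces
$E_i$ by $\kappa E_i-(\kappa-1)E_j$, and it acts on the coefficient vector
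$v$ as a transfer. By Lemma~\ref{lem:transfer}, at most $2D-2$ such
reductions, with values $\kappa$ that do not depend on $\eta$, make $v_t$ the
only positive coefficient. One more reduction then puts $T_0$ into slot $t$.
We insert trivial reductions so that the slots occur in the order of $2D$
sweeps. Applied to $(R_1',\dots,R_D')$, this sequence produces only $T$ and
functions $F'+O(\eta)$. Fix $\eta$ so small that all of them are positive on
$X$, that $\eta|\alpha_j|<1$ for all $j$, and that the $O(\eta)$ terms are as
small as desired. All these functions vanish at $q$ and are positive at the
last vertex of $X$. So they are also positive on the current edge above $q$.

Now carry out the elimination, at fixed heights between the last vertex of
$X$ and $q$. When the rule is about to drop $F_j$, the slots $j$ and $w$ are
both on offer and still hold their original constraints. Take
$c_w=1-\eta\alpha_j$ and $c_j=\eta$. Take $\lambda$ small, and give the other
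coefficients the required signs and absolute values much smaller than
$\lambda$. The new constraint is then positive at all earlier vertices and
arbitrarily close to $R_j$. The new edge is arbitrarily close to the old one
and still reaches below height $h$. The point $q'$ stays in the interior,
since $R_j(q')>0$.

After the elimination, the slots hold functions arbitrarily close to
$R_1,\dots,R_D$. Replace $q$ by the point of height $h$ on the new current
edge, and use the reductions found above, with the same coefficients. By
continuity they produce functions that are close to $F'$ or $T$ and positive
at all visited vertices, including those of the elimination.
Lemma~\ref{lem:forced} supplies the $2D+1$ sweeps, and it leaves a function
close to $T$ in slot $t$. The number of offers is $D-1+(2D+1)D\le2d^2$.
\end{proof}

\subsection{Steering the Rule}

Let $P$ be a simple $d$-polytope with distinct vertex heights, and let $h$
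not be one of these heights. We call $P$ \emph{exposed at height $h$} in a
position if
\begin{itemize}
\item the list contains one constraint for each facet of $P$, and all its
other constraints are positive on $P\cap\{\ph\le h\}$;
\item $X$ lies above height $h$, and the current edge reaches below it.
\end{itemize}
Then $Q\subseteq P$, the two polytopes agree below height $h$, and the
current edge runs along an edge of $P$. A \emph{copy} of $P$ is a polytope
with a combinatorial isomorphism to $P$ that preserves the height order of
the vertices. A \emph{route} in $P$ is a sequence $w_0,\dots,w_s$ of vertices
of decreasing heights, with $s\ge2$, such that $w_0w_1$ and $w_{s-1}w_s$ are
edges and any three consecutive vertices lie on a common facet. The other
consecutive pairs need not be adjacent.

\begin{lemma}\label{lem:steer}
Let $P$ be exposed, let $w_0,\dots,w_s$ be a route in $P$, and let the
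current edge run along $w_0w_1$. With at most $3d^2(s+1)$ new constraints we
can reach a position in which a copy of $P$ is exposed, and the current edge
runs along an edge of this copy that descends from the vertex corresponding
to $w_s$.
\end{lemma}

\begin{proof}
Let $P$ be exposed at height $h$. Write $e$ for the edge $w_{s-1}w_s$, and
put $r=s+2$. Choose points $p_1,\dots,p_r$ of decreasing heights
$h_1,\dots,h_r$ as follows: $p_1$ is an interior point of $w_0w_1$ below
height $h$, then $p_i=w_{i-1}$ for $2\le i\le s$, and $p_{r-1},p_r$ are
interior points of $e$.

Let $a_1$ be the favourite. For $2\le i\le s$, let $a_i$ be the constraint of
a facet of $P$ through $w_{i-2},w_{i-1},w_i$. Let $a_{r-1}=a_r=b$, where $b$
is the sum of the constraints of $P$ that vanish on $e$. For each $i<r$, both
$a_i$ and $a_{i+1}$ vanish at $p_i$ and at $p_{i+1}$.

We push the points into $P$ by rapidly increasing amounts. Choose an interior
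point $o_i$ of $P$ at each height $h_i$. For small $\rho>0$ put
\[
  \rho_i=\rho^{\,r+1-i},\qquad q_1=p_1,\qquad
  q_i=p_i+\rho_i(o_i-p_i)\quad(i\ge2).
\]
Implied constants in this proof may depend on all choices made so far, but
not on $\rho$. For $i\ge2$, every constraint of $P$ is $\Omega(\rho_i)$ at
$q_i$, and it is $\Theta(\rho_i)$ there if it vanishes at $p_i$. The same
holds for $b$.

\emph{Following the route.} We apply Lemma~\ref{lem:round} in rounds
$i=1,\dots,r-1$. Before round $i$, and for $i=r$ after the last round, the
following will hold.
\begin{enumerate}
\item The current edge has an interior point $\tilde q_i$ of height $h_i$
within distance $\rho^{r+1}$ of $q_i$.
\item All of $X$ lies higher than $h_i$ by a positive amount independent of
$\rho$.
\item The favourite is $a_i+O(\rho_i)$, and every constraint added so far is
$a_j+O(\rho_i)$ for some $j\le i$.
\end{enumerate}
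This is true for $i=1$. In round $i$ take $q=\tilde q_i$ and $q'=q_{i+1}$.
The constraints present at the outset are positive at $q'$, because $P$ was
exposed. Those added since are positive there by property~3, as
$\rho_i=\rho\,\rho_{i+1}$. So $q'$ is an interior point of $Q$. Let
\[
  T=a_{i+1}-\alpha+\mu(\ph-h_i),
\]
with $\alpha,\mu$ chosen so that $T(q)=T(q')=0$. Then $\alpha=O(\rho_i)$,
while $\mu$ is positive and of order $\rho_{i+1}$. Since $a_{i+1}\ge0$ on
$X$, property~2 shows that $T$ is positive on $X$. For the favourite $F$ we
have $F(q')=O(\rho_{i+1})$, and hence $F'=a_i+O(\rho_{i+1})$. Thus
Lemma~\ref{lem:round} applies and gives properties 1--3 for $i+1$.

Note that $\rho_{r-1}=\rho^2$ and $\rho_r=\rho$, and that the last round
involves only $a_{r-1}=a_r=b$. So every added constraint has the form
\begin{equation}\label{eq:forms}
  a_j+O(\rho^2)\quad(j\le s)\qquad\text{or}\qquad b+O(\rho).
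\end{equation}

\emph{Restoring the polytope.} By $(*)$, the set $X$ now lies above the
height $\bar h=\frac12(h_{r-1}+h_r)$. For each distinct
$a\in\{a_1,\dots,a_s\}$ add the constraint
\[
  \hat a=a+\rho^{3/2}(\ph-\bar h).
\]
It is positive on $X$. It is also positive at $\tilde q_r$, where
$a=\Omega(\rho)$, so the current edge still passes through $\tilde q_r$.
Replacing each such $a$ by $\hat a$ in the description of $P$ gives a copy
$\hat P$ of $P$.

On $\hat P\cap\{\ph\le h_r\}$ we have $a_j=\Omega(\rho^{3/2})$ for all
$j\le s$. This set is therefore contained in $P$, and the $a_j$ and all
constraints of the first form in (\ref{eq:forms}) are positive on it. The
zero set of $b$ in $P$ is $e$. Hence the constraints of the second form are
positive on $P$ outside a closed $O(\rho)$-neighbourhood $U$ of $e$, which we
take large enough to contain $\tilde q_r$.

Fix a height $h^*$, independent of $\rho$, below $w_s$ and above all lower
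vertices of $P$. (Here and in the statement, $w_s$ is understood not to be
the optimum, so that it has descending edges.) For small $\rho$, the set $U$
lies above $h^*$. Perturb all constraints generically, so little that the
above conclusions persist, and let the rule run until it has chosen an edge
that crosses height $h^*$. Then $\hat P$ is exposed at $h^*$.

Consider the last point of the rule's trajectory in $U$. Its height is at
most $h_r$, and from there on the trajectory follows edges of $\hat P$. For
small $\rho$, the only edges of $\hat P$ that meet $U\cap\{\ph\le h_r\}$ are
edges at the vertex corresponding to $w_s$. So the trajectory crosses height
$h^*$ on an edge descending from that vertex. We have added at most
$2d^2(s+1)+s$ constraints.
\end{proof}

\subsection{Products of Polygons}

\paragraph{The initial polytope.}
Let $M\ge2$ and $k\ge6$ be integers. For $j=1,\dots,m$, let $A_j$ be the
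convex hull of the points $(t_i,t_i^2)$, $-1\le i<Mk$, where
\[
  t_{-1}=-1,\qquad
  t_{\beta k+\sigma}=\beta M^{j-1}+\frac{\sigma}{mk}
  \qquad(0\le\beta<M,\ 0\le\sigma<k).
\]
Let $P=A_1\times\dots\times A_m$, and let $\ph$ be minus the sum of the first
coordinates of the factors. If $d$ is odd, multiply $P$ by $[0,1]$, add the
new coordinate to $\ph$, and use below only vertices at which this coordinate
is $0$. A small perturbation makes all vertex heights distinct.

We write a vertex as a vector of indices $(i_1,\dots,i_m)$, and use only
vertices with all $i_j\ge0$. Every descending edge at such a vertex raises
one index by one. Writing $i_j=\beta_jk+\sigma_j$, we call
$N=\sum_j\beta_jM^{j-1}$ the \emph{block} of the vertex, and the $\sigma_j$
its \emph{local indices}. There are $M^m$ blocks, and all of block $N$ lies
above all of block $N+1$. The \emph{corner} of a block is its vertex with all
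local indices $0$. The rule starts at the corner of block~$0$.

\paragraph{Passing through a block.}
Suppose that a copy of $P$ is exposed, and that the current edge runs along
an edge descending from a vertex of block $N$ whose local indices are at most
$1$. Let the rule make $k-5$ steps. The copy is still exposed, and the
current edge is now an edge $w_0w_1$, where $w_1$ lies in block $N$ and has
local indices at most $k-3$.

\paragraph{Going to the next block.}
If $N<M^m-1$, let $j$ be the digit that increases when $N$ is replaced by
$N+1$ in base $M$. Choose another factor $l\ne j$, which is possible since
$m\ge2$. Define further vertices as follows:
\begin{center}
\begin{tabular}{c|l}
$w_2$ & $w_1$ with index $l$ raised by one\\
$w_3$ & $w_2$ with the $j$-th local index raised to $k-1$\\
$w_4$ & $w_3$ with index $l$ raised by one\\
$w_5$ & the corner of block $N+1$\\
$w_6$ & $w_5$ with index $l$ raised by one.
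\end{tabular}
\end{center}
The vertices $w_0,\dots,w_4$ lie in block $N$, and the heights decrease. The
triple $w_0,w_1,w_2$ lies on a facet, as do any two edges at a vertex of a
simple $d$-polytope. The triples $w_1,w_2,w_3$ and $w_2,w_3,w_4$ each project
into an edge of $A_l$. The triples $w_3,w_4,w_5$ and $w_4,w_5,w_6$ project
into an edge of $A_j$. So $w_0,\dots,w_6$ is a route, and $w_6$ is not the
optimum. By Lemma~\ref{lem:steer}, at most $21d^2$ new constraints restore
the assumption of the previous paragraph for block $N+1$.

\medskip
Altogether the rule makes at least $M^m(k-5)$ steps, and we use at most
$m(Mk+1)+2+21d^2M^m$ constraints. For large $n$ this number is at most $n$ if
we take
\[
  M=\Big\lfloor\Big(\frac{n}{42d^2}\Big)^{1/m}\Big\rfloor,\qquad
  k=\Big\lfloor\frac{n}{4mM}\Big\rfloor .
\]
Then $M^m=\Theta(n)$ and $k=\Theta(n^{1-1/m})$, which gives our lower bound.

\begin{theorem}\label{thm:low}
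Fix $d\ge4$. There is a constant $c>0$ such that, for all large $n$, every
deterministic combinatorial rule takes at least
$c\,n^{2-1/\lfloor d/2\rfloor}$ steps from some vertex of some linear program
on a simple $d$-polytope with at most $n$ facets.
\end{theorem}

\section{Upper Bounds}\label{sec:up}

Fix $\varepsilon>0$, let $n$ be large, and put $k=\lceil n^{1-1/m}\rceil$.
Constants in this section depend on $d$ and $\varepsilon$ only. Consider a
program on a polytope $P$ as in the introduction. For $1\le j<m$, let $Z_j$
be the set of sinks of the faces of codimension $j$, and let $Z_m$ be the set
of all vertices. Then $|Z_j|=O(n^j)$ for all $j$; for $j=m$ this is the Upper
Bound Theorem~\cite{McM}. For a vertex $v$ define
\[
  \Phi(v)=\sum_{j=1}^m\frac{|\{z\in Z_j:\ph(z)\le\ph(v)\}|}{k^j}\ .
\]
This potential never increases along a descending path, and
$0\le\Phi=O((n/k)^m)=O(n)$. The deterministic bound rests on the following
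statement about randomized pivoting.

\begin{theorem}\label{thm:burst}
There are a constant $\gamma>0$ and a randomized combinatorial procedure that
always stops within $L=O(k^{1+\varepsilon})$ steps and has the following
property. On every program and from every vertex, with probability at least
$\frac12$ it reaches the optimum or lowers $\Phi$ by at least $\gamma$.
\end{theorem}

To remove the randomness we use that there are few programs, as in the
enumeration of polytopes by Goodman and Pollack~\cite{GP} and
Alon~\cite{Alon}. We combine this with exponential weights in the manner of
Littlestone and Warmuth~\cite{LW}.

The \emph{type} of a program is the list of its vertices, written as sets of
labels and sorted by height. It determines $\Phi$ and the behaviour of every
combinatorial procedure. Once the set of labels in use is fixed, Cramer's
rule shows that the type is determined by the signs of $n^{O(1)}$ polynomials
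of bounded degree in the $O(n)$ coefficients of the program. By Warren's
theorem \cite{Warren,PR}, $s$ real polynomials of degree at most $\delta$ in
$\nu\le s$ variables have at most $(O(\delta s/\nu))^\nu$ sign vectors. So
there are $2^{O(n\log n)}$ types.

Our deterministic rule works in phases of at most $L$ steps. Suppose that a
phase starts at $v$, and consider all types consistent with what the rule has
seen. Give such a type the weight $\exp(\Phi(v)/\gamma)$, computed in that
type, or the weight $0$ if $v$ is optimal. On each type, the procedure of
Theorem~\ref{thm:burst} multiplies the weight by at most
$\frac12+\frac1{2e}<0.7$ in expectation. Hence some fixed outcome of its
random choices multiplies the sum of all the weights by at most $0.7$. With
these choices fixed, the procedure is one of finitely many decision trees of
depth at most $L$. The rule runs the first tree, in some fixed order, that
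achieves the factor $0.7$. Discarding the types that have become inconsistent
only lowers the sum further.

The sum is $2^{O(n\log n)}$ at the start. Until the optimum is reached, the
true type has weight at least $1$. So there are $O(n\log n)$ phases, and
$O(k^{1+\varepsilon}n\log n)$ steps. This proves the first half of the next
theorem. The second half is the case $G=P$, $K=n+1$ of
Lemma~\ref{lem:explore} below.

\begin{theorem}\label{thm:up}
Fix $d\ge4$ and $\varepsilon>0$. On linear programs over simple $d$-polytopes
with at most $n$ facets and distinct vertex heights, some deterministic
combinatorial rule (with unlimited computing time) takes
$O(n^{2-1/\lfloor d/2\rfloor+\varepsilon})$ steps, and some randomized
combinatorial rule takes $O(n^{1+\varepsilon})$ expected steps.
\end{theorem}

It remains to prove Theorem~\ref{thm:burst}. We use a variant of Kalai's
randomized simplex algorithm~\cite{Kalai}, which is related to the diameter
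bound of Kalai and Kleitman~\cite{KK}. The idea of collecting many facets and
optimizing over a random one is his. We draw the number of the facet in
advance, so that the walk never has to return to an earlier vertex.

Let $G$ be a face containing the current vertex, given by a subset of that
vertex's labels. A combinatorial procedure can stay in $G$, and it can
recognize the sink of $G$. A walk in $G$ \emph{meets} a facet of $P$ if this
facet contains a vertex of the walk but does not contain $G$. The first
vertex meets at most $d$ facets, and each step adds at most one. We number
the facets in the order in which they are met, using the labels to order
those at the first vertex.

\begin{lemma}\label{lem:explore}
There is a randomized combinatorial procedure $\Explore(G,K)$ that descends
in $G$ until it has reached the sink of $G$ or met at least $K$ facets, and
that takes $O(K^{1+\varepsilon})$ expected steps.
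\end{lemma}

Together with $\Explore$ we define $\Pick(G,s)$. It draws $i$ uniformly from
$\{1,\dots,s\}$ and runs $\Explore(G,s)$ with independent random choices. As
soon as the $i$-th facet is met, it stops and returns that facet, which then
contains the current vertex. If the run ends at the sink of $G$ with fewer
than $i$ facets met, it returns nothing. Any given facet is returned with
probability at most $1/s$.

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Fix $B\ge4$ with $136\,(2/B)^\varepsilon\le\frac12$. The stopping condition
of a call is tested at the start and after every step, including the steps
made by its subcalls. If $K\le4dB$, take arbitrary descending edges of $G$;
at most $2^K$ steps are needed. Otherwise put $s=\lceil K/B\rceil$, so that
$4d<s\le2K/B$, and repeat the following \emph{round}:
\[
  F:=\Pick(G,s),\qquad\text{then}\qquad\Explore(G\cap F,K).
\]
A round that does not end the call ends at the sink of $G\cap F$.

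Call a facet $F$ \emph{finished} if it has been met in this call and the
current vertex is not higher than the sink of $G\cap F$. Let $\Psi$ be the
number of facets met plus the number of finished facets. Then $\Psi$ never
decreases, and $\Psi<2K$ while the call is running. We claim that each round,
with probability at least $\frac18$, ends the call or raises $\Psi$ by at
least $s/8$.

Fix the random choices of the run of $\Explore(G,s)$ inside $\Pick$, and
imagine this run continued to its end. It meets a list of at most $s$ facets,
and the index $i$ is independent of this list. A finished facet in the list
must contain the starting vertex of the round, so there are at most $d$ such
facets. Since $(s-d)/3\ge s/4$, one of three cases occurs.

\medskip\noindent
\textbf{Case 1:} At least $s/4$ of the indices $1,\dots,s$ lie beyond the end
of the list.\\
With probability at least $\frac14$ the round reaches the sink of $G$.

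\medskip\noindent
\textbf{Case 2:} At least $s/4$ facets in the list have not been met
before.\\
With probability at least $\frac18$, the index $i$ selects one in the later
half of these. Unless the call ends, at least $s/8$ new facets are then met.

\medskip\noindent
\textbf{Case 3:} At least $s/4$ facets in the list have been met but are not
finished.\\
Sort them by the heights of their sinks in $G$. With probability at least
$\frac18$, the index $i$ selects one in the lower half. Unless the call ends,
at least $s/8$ of them are then finished.

\medskip
This proves the claim. The expected number of rounds is thus at most
$8(16K/s+1)\le136K/s$. Let $E(j,K)$ be the supremum of the expected number of
steps of $\Explore(G,K)$ over faces of dimension at most $j$. Then
$E(0,K)=0$ and
\[
  E(j,K)\ \le\ \frac{136K}{s}\,\big(E(j,s)+E(j-1,K)\big).
\]
We obtain $E(j,K)\le C_jK^{1+\varepsilon}$ by induction on $j$ and $K$.
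Indeed, by the choice of $B$ the right-hand side is at most
$(\frac12C_j+136BC_{j-1})K^{1+\varepsilon}$, so it suffices to take
$C_j\ge272BC_{j-1}$ and $C_j\ge2^{4dB}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burst}]
Start at $v$ with $G_0=P$. For $j=0,\dots,m-1$ run $\Pick(G_j,k)$. If it
returns a facet $F$, put $G_{j+1}=G_j\cap F$. If it returns nothing, stop
\emph{at stage $j$}. If all $m$ calls return a facet, stop at stage $m$. A
stop at stage $0$ is at the optimum, and a stop at stage $j\ge1$ is at a
vertex of $Z_j$.

To stop at a given vertex $z$ at stage $j$, each of the first $j$ calls must
return one of the $d$ facets through $z$. This has probability at most
$(d/k)^j$. If the procedure stops at stage $j\ge1$ and $\Phi$ has dropped by
less than $\gamma$, then its last vertex is among the
$\lceil\gamma k^j\rceil$ highest elements of $Z_j$ that are not above $v$.
With $\gamma=1/(8md^m)$ and $k\ge1/\gamma$, the probability that this happens
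for some $j$ is at most
\[
  \sum_{j=1}^m(\gamma k^j+1)\Big(\frac dk\Big)^j
  \ \le\ md^m\Big(\gamma+\frac1k\Big)\ \le\ \frac14 .
\]
By Lemma~\ref{lem:explore}, the expected number of steps is
$O(k^{1+\varepsilon})$. Let $L$ be four times this bound, and break off after
$L$ steps. By Markov's inequality, this adds at most $\frac14$ to the
probability of failure.
\end{proof}

\section{Discussion}

The exponent has the same origin in both bounds. With $n$ facets there is
room for about $(n/k)^m$ regions that each take $k$ steps to cross. A
deterministic rule can be misled $\Omega(n)$ times, since each occasion costs
a bounded number of constraints. A suitable rule is misled only $O(n\log n)$
times, since the type of a program carries no more bits than that. The two
effects balance at $k=n^{1-1/m}$. We have not determined the factor
$n^{o(1)}$ that separates the bounds.

The lower bound also holds for rules that are told, in addition, the order of
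the reduced costs at each visited vertex. Scale the constraint with label $i$
by $\Lambda^{-i}$, for large $\Lambda$. The absolute values of the reduced
costs are then ordered like the labels, so their order reveals nothing new.

Our argument does not extend to rules that see the coefficients of the tight
constraints. Lemma~\ref{lem:round} chooses these coefficients after the rule
has committed itself to its answers. Theorem~\ref{thm:up} of course remains
an upper bound for such rules, but we do not know whether one of them is
deterministic and nearly linear. We have not treated rules with look-ahead
either.

The rule behind the deterministic upper bound sums over all types of
programs. It would be interesting to reach the same exponent with little
computation per step. Finally, we do not know whether $\tilde f_4(n)=O(n)$.
Gillmann~\cite{Gillmann} proved a linear bound for \RE\ on dual cyclic
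$4$-polytopes. If some randomized combinatorial rule were linear on all
simple $4$-polytopes, one could ask for its coefficient, as
\cite{KMSZ1,KMSZ2} did in dimension three.

\end{document}
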